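# The Complexity of the k-Means Step in Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering maps the $n$ vertices of a graph to $\mathbb R^k$ by means of the bottom $k$ eigenvectors of the normalized Laplacian, and then solves a $k$-means problem. Kolev and Mehlhorn (ESA 2016) proved that a gap assumption makes this instance well separated, and hence easy to approximate. We ask whether the gap also makes it easy to solve.

Assuming the Exponential Time Hypothesis (ETH), we determine the exponent of the running time up to a constant factor. For every large fixed $k$, finding the optimum takes time $n^{\Theta(k^2)}$, even on regular graphs whose gap is polynomial in $n$. Balance lowers the exponent. If the cluster volumes are within a constant factor of each other and the gap is a large multiple of $k+\log n$, a randomized algorithm finds the optimum with $n^{O(k)}$ arithmetic operations. Under ETH, time $n^{\Omega(k)}$ is necessary in this case.

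The same reduction applies to Euclidean $k$-means in general. Under ETH, the problem needs time $n^{\Omega(kd)}$ for all fixed $k\ge2$ and dimensions $d\ge3$ with $kd$ large. So the 1994 algorithm of Inaba, Katoh and Imai is optimal up to the constant in its exponent.

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices, none of them isolated. A set $S\subseteq V$ has volume $\mu(S)=\sum_{u\in S}\deg(u)$ and conductance $\phi(S)=|E(S,\overline S)|/\mu(S)$. Spectral clustering looks for $k$ sets of small conductance in two steps, an eigenvector computation and a $k$-means computation. The first takes polynomial time. The second is NP-hard on arbitrary point sets, but spectral embeddings of well-clustered graphs are far from arbitrary. This paper determines how much their structure helps.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$, with orthonormal eigenvectors $f_1,\dots,f_n$. We assume $\lambda_k<\lambda_{k+1}$ throughout. The spectral embedding is
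$$F(u)=\deg(u)^{-1/2}\,(f_1(u),\dots,f_k(u))^T,$$
and the multiset $\mathcal X_V$ contains $F(u)$ with multiplicity $\deg(u)$. The cost of a partition of a point set is the total squared distance of the points to the centroids of their parts. We write $\Delta_k(\mathcal X)$ for the least cost of a partition of $\mathcal X$ into $k$ parts. The problem *Spectral $k$-Means* asks for a partition of $\mathcal X_V$ of cost $\Delta_k(\mathcal X_V)$.

The cluster structure of $G$ is measured by its *gap*
$$\Upsilon=\frac{\lambda_{k+1}}{\widehat\rho(k)},\qquad\text{where}\qquad \widehat\rho(k)=\min_{\text{partition }(P_1,\dots,P_k)\text{ of }V}\ \max_i\phi(P_i).$$
We write $\Upsilon_\beta$ for the same ratio when the minimum is restricted to partitions with $\mu(P_i)\le\beta\mu(P_j)$ for all $i,j$. Clearly $\Upsilon_\beta\le\Upsilon$.

Peng, Sun and Zanetti [18] showed that for $\Upsilon$ a large multiple of $k^3$, every good $k$-means solution is close to an optimal graph partition. Kolev and Mehlhorn [11] and Macgregor and Sun [14] weakened the assumption. Kolev and Mehlhorn also studied the $k$-means step itself. They proved that a large gap forces $\Delta_k(\mathcal X_V)\ll\Delta_{k-1}(\mathcal X_V)$, which is the separation condition of Ostrovsky et al. [17]. A variant of Lloyd's algorithm then efficiently reaches cost $(1+10^{-6})\Delta_k(\mathcal X_V)$. For the exact optimum, the best bound we know of ignores the graph.

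▶ **Theorem 1.1** (Inaba, Katoh and Imai [10]). *An optimal $k$-means partition of $n$ points in $\mathbb R^d$ can be found with $n^{O(kd)}$ arithmetic operations. In particular, $n^{O(k^2)}$ operations suffice for $\mathcal X_V$.*

### Our Results

We show that even a gap polynomial in $n$ does not improve the exponent in Theorem 1.1, whereas a gap together with balanced clusters does.

▶ **Theorem 1.2** (Main Theorem). *In parts (a) and (c) assume ETH. Then there are constants $c>0$ and $k_0$ for which the following statements hold.*

*(a) (General Clusters) For every fixed $k\ge k_0$, Spectral $k$-Means cannot be solved in time $O(n^{ck^2})$, even on connected regular graphs with $\lambda_{k+1}\ge1/5$ and $\Upsilon\ge n^c$.*

*(b) (An Exact Algorithm for Balanced Clusters) For every $\beta\ge1$ there is a constant $C_\beta$ with the following property. If $\Upsilon_\beta\ge C_\beta(k+\log n)$, then a randomized algorithm that is given $\mathcal X_V$ finds an optimal partition with high probability, using $n^{C_\beta k}$ arithmetic operations.*

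*(c) (Optimality for Balanced Clusters) For every fixed $k\ge k_0$, Spectral $k$-Means cannot be solved in time $O(n^{ck})$, even on connected regular graphs with $\lambda_{k+1}\ge1/5$ and $\Upsilon_2\ge n^c$.*

*If $k$ is part of the input, the problem is NP-hard on the graphs of part (c). All these lower bounds also hold for $(1+\Upsilon^{-11})$-approximation.*

The gap of the hard graphs can be made larger than any prescribed polynomial in $k$. They therefore satisfy the gap assumptions of [11, 14, 18].

The combinatorial core of the proof does not involve eigenvectors. It also shows that Theorem 1.1 is tight in both parameters at once.

▶ **Theorem 1.3** (Euclidean $k$-Means). *Assume ETH. There are constants $c>0$ and $C$ such that for all fixed $k\ge2$ and $d\ge3$ with $kd\ge C$, the optimal $k$-means cost of $n$ points in $\mathbb R^d$ cannot be computed in time $O(n^{ckd})$. This holds for multisets with integer coordinates bounded by $n^{O(1)}$ that satisfy $\Delta_k\le n^{-c}\Delta_{k-1}$.*

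**Table 1.** The complexity of exact $k$-means. The lower bounds assume ETH and large $k$, or large $kd$ in the last row.

| Instances | Upper bound | Lower bound |
|---|---|---|
| $\mathcal X_V$ with $\Upsilon\ge n^c$ | $n^{O(k^2)}$ [10] | $n^{\Omega(k^2)}$, this paper |
| $\mathcal X_V$ with $\Upsilon_2\ge C_2(k+\log n)$ | $n^{O(k)}$, randomized, this paper | $n^{\Omega(k)}$, this paper |
| Points in $\mathbb R^d$ with $d\ge3$ | $n^{O(kd)}$ [10] | $n^{\Omega(kd)}$, this paper |

Euclidean $k$-means is NP-hard for $k=2$ [1, 2] and for $d=2$ [15], and it is APX-hard [4]. Separated instances have a PTAS [3, 17]. Two papers are closest to Theorem 1.3.

- Cohen-Addad, de Mesmay, Rotenberg and Roytman [5] derive $n^{\Omega(k)}$ from ETH in dimension four, for centers chosen from a given candidate set. In dimension three they need penalties.
- Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [6] obtain the optimality of Theorem 1.1 for small $k$ from a new hypothesis on vertex cover in expanders.

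We know of no earlier $n^{\Omega(kd)}$ bound under ETH, and of no earlier hardness result for spectral embeddings with a large gap. The restriction to $d\ge3$ is natural. In the plane, polynomially bounded coordinates leave polynomially many possible centroids, and the $n^{O(\sqrt k)}$ algorithm of [5] applies.

Our lower bounds concern the $k$-means optimum and very accurate approximations of it. They do not conflict with [11, 14, 18], since the clusters of the hard graphs are easy to find approximately. The constant $C_\beta$ is huge, so part (b) is a complexity statement and not a practical method. The reductions are deterministic, and they exclude randomized algorithms under the randomized form of ETH.

## 2 Highlights of Our Technical Contribution

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, $e_i$ for the unit vectors, and $\mathbf 1_A$ for indicator vectors. In an optimal $k$-means partition every point belongs to a nearest centroid, and some optimal partition keeps equal points together. For a set $A$ of points $x_u$ with weights $w_u$, and for any point $z$,
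$$\mathrm{Cost}(A)=\sum_{u\in A}w_u\|x_u-z\|^2-\frac{\big\|\sum_{u\in A}w_u(x_u-z)\big\|^2}{w(A)}.\tag{1}$$

Suppose the Gram matrix of an unweighted point set is the orthogonal projector $\Pi$ onto a $k$-dimensional space $\mathcal U$. Then (1) with $z=0$ gives the cost of a partition into $k$ nonempty parts as
$$\mathrm{Cost}_\Pi(A_1,\dots,A_k)=k-\sum_i\frac{\mathbf 1_{A_i}^T\Pi\mathbf 1_{A_i}}{|A_i|}=\sum_i\frac{\mathrm{dist}(\mathbf 1_{A_i},\mathcal U)^2}{|A_i|}.\tag{2}$$
For a regular graph and $\mathcal U=\mathrm{span}(f_1,\dots,f_k)$, formula (2) is the cost that a partition of $V$ has on $\mathcal X_V$.

### 2.2 Lower Bounds – An Orientation Problem

A large gap fixes the position of each center almost exactly. The remaining freedom lies in the few points that are nearly tied between two centers. By (1), such a point prefers a cluster that already holds points pulling in the same direction. The next problem isolates this effect.

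An instance of *Orientation* has a set of *bins*, a dimension $h$, a list of *items* and an integer target $T$. Each item $u$ has

- two distinct bins $i_u$ and $j_u$,
- a vector $v_u\in\{-1,0,1\}^h$ with one or two nonzero entries, and
- an integer bonus $b_u$.

An *orientation* $\sigma$ sends each item $u$ to $i_u$ or $j_u$. Its value is
$$\mathrm{val}(\sigma)=\sum_i\|\xi_i\|^2+\sum_{u:\,\sigma(u)=i_u}b_u,\qquad\text{where}\quad \xi_i=\sum_{u:\,\sigma(u)=i}v_u .$$
The question is whether some orientation has value at least $T$. The *size* $s$ of the instance is the sum of the number of items, the number of bins, $h$ and $\max_u|b_u|$. We may always add unused bins.

▶ **Theorem 2.1** (Orientation is Hard). *Let $H$ be a graph with $N$ vertices and maximum degree four, and let $r,h\ge1$ with $\max\{r,h\}\ge8$. In time $(Nrh)^{O(1)}2^{O(N/(rh))}$ one can construct an instance of Orientation with $2r$ bins and dimension $h$ that is a yes-instance if and only if $H$ is 3-colorable. Its size obeys the same bound. If $r\ge h$, all vectors $v_u$ are nonnegative.*

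Deciding whether such a graph $H$ is 3-colorable is NP-hard [8], and under ETH it takes time $2^{\Omega(N)}$ [9]. We use Theorem 2.1 in the following way. Suppose that, for fixed $r$ and $h$, Orientation reduces in time $s^{O(1)}$ to a problem that is solvable in time $O(n^{c\,rh})$. Then 3-colorability can be decided in time
$$2^{O(cN+N/(rh))}\cdot\mathrm{poly}(N).\tag{3}$$
The constant in the exponent is absolute. So (3) contradicts ETH when $c$ is small and $rh$ is large.

### 2.3 Lower Bounds – Prescribing the Spectral Embedding

The difference between two orientations is smaller than the error in the usual perturbation bounds for the spectral embedding. We therefore fix the eigenspace first and then build a graph around it.

▶ **Lemma 2.2** (Realization). *Let $\Pi$ be a rational $\nu\times\nu$ orthogonal projector onto a space $\mathcal U\ni\mathbf 1$ of dimension $k<\nu$. Let $\kappa,\zeta\in(0,1/2]$, and suppose that all entries of $\Pi$ are at least $-\kappa/\nu$. In time polynomial in $\nu/(\kappa\zeta)$ and the input length, one can construct a connected regular graph made of $\nu$ blocks of equal size $(\nu/(\kappa\zeta))^{O(1)}$ such that*

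1. *$\lambda_k<1/5\le\lambda_{k+1}$,*
2. *$|\Delta_k(\mathcal X_V)-\min\mathrm{Cost}_\Pi|\le\zeta$, and*
3. *for nonempty $A\subseteq[\nu]$, the union of the blocks indexed by $A$ has conductance at most $\kappa+\mathrm{dist}(\mathbf 1_A,\mathcal U)^2/|A|$.*

For part (a), large clusters serve as bins and small clusters serve as coordinates. A small cluster is embedded far from the origin, so an item that is partly attached to it pulls strongly in its direction. This yields $\Theta(k)$ bins and $\Theta(k)$ coordinates.

### 2.4 Algorithmic Results – Few Points Lie Near a Boundary

For balanced clusters, all points lie near a simplex whose edges have comparable lengths. Every nearly tied point then pulls its center inward. Optimality consequently limits the weight of the points within $\gamma$ of a tie to $O(\gamma)$ per cluster (Lemma 6.2).

If we know the optimal centers up to an error $\delta$, only weight $O(\delta)$ per cluster is undecided. Guessing $O(1)$ bits per cluster then halves $\delta$. After $O(\log n)$ rounds no vertex is undecided.

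## 3 The Proof of Theorem 2.1

### 3.1 From a Coloring to a Table

We spread the coloring over an $r\times h$ table of numbers. The grouping and routing follow the standard pattern for such lower bounds; see Marx [16].

Let $h_-=\min\{r,h\}$ and $h_+=\max\{r,h\}$. If $r\ge h$, we call the columns *long lines* and the rows *short lines*. Otherwise we exchange the two names. So there are $h_-$ long lines and $h_+$ short lines.

Split the vertices of $H$ into $g=\lceil h_-/8\rceil$ groups of size at most $\lceil N/g\rceil$, and give each group its own long line. Put
$$L=\big\lceil16\lceil N/g\rceil/h_+\big\rceil=O(1+N/(rh)).$$
For each pair of groups, equal or not, split the edges between them into *bundles* of $L$ edges and at most one smaller bundle. A group meets at most $4\lceil N/g\rceil/L+g\le h_+/2$ bundles. Hence we can greedily assign a short line to each bundle so that bundles meeting a common group get different lines.

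A bundle *occupies* the one or two cells in which its short line crosses the long lines of its groups. No cell is occupied twice.

A *state* of a bundle is a proper 3-coloring of the subgraph formed by its edges. Number all pairs (bundle, state) from $1$ to $S$, where $S\le rh\,9^L$. Give pair number $x$ the *code* $x+2Sx^2$. Codes are at most $B=3S^3$. For $x\ne x'$, the sum of their codes determines $x+x'$ and $x^2+x'^2$, and hence $\{x,x'\}$. Sidon sets of this kind are also used in [7] for hardness in terms of the dimension.

Consider the following constraints on a real table $p=(p_{ia})$, with $i\in[r]$ and $a\in[h]$.

- **(C1)** An occupied cell holds the code of a state of its bundle. Every other cell holds $0$.
- **(C2)** If a bundle occupies two cells, they hold the same number.
- **(C3)** The sum of two occupied cells of a long line is the sum of the codes of two states of their bundles that agree on all common vertices.

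A 3-coloring of $H$ gives a solution. Conversely, a solution selects one state per bundle. Two bundles with a common vertex both occupy the long line of its group, so by (C3) their states agree. Thus the constraints are solvable if and only if $H$ is 3-colorable.

If one of the sets of allowed values is empty, we output a trivial no-instance. Assume from now on that none is empty.

### 3.2 From a Table to a Sum of Squares

Row $i$ receives two bins, with variables $y_i^+,y_i^-\in\mathbb R^h$. Write $y_i^\pm=o_i\pm p_i$, so that $\|y\|^2=2\|o\|^2+2\|p\|^2$.

A *test* $(\ell,\omega,Z)$ consists of a linear form $\ell(y)=\langle v,y'-y''\rangle$, a positive integer weight $\omega$, and a finite nonempty set $Z\subset\mathbb Z$. Here $y'$ and $y''$ are the variables of two distinct bins. The test is *free* if $Z=\{-4B,\dots,4B\}$. We introduce the following tests, of weight one unless stated otherwise.

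1. Suppose cells $(i,a)$ and $(j,a)$ of one column are linked by (C2) or (C3). Take the four forms $y_{ia}^{\pm}-y_{ja}^{\pm}$. For (C2), the form $y_{ia}^+-y_{ja}^+$ gets the set $\{0\}$. For (C3), the form $y_{ia}^+-y_{ja}^-$ gets the set of allowed sums. The other three tests are free.
2. Suppose cells $(i,a)$ and $(i,a')$ of one row are linked by (C3). Take the two forms $\langle e_a\pm e_{a'},y_i^+-y_i^-\rangle=2(p_{ia}\pm p_{ia'})$. The plus form gets the allowed sums, doubled. The minus form is free.
3. Suppose two cells of one row are linked by (C2). Take only the plus form, and make it free.
4. For each cell $(i,a)$, take $\langle e_a,y_i^+-y_i^-\rangle=2p_{ia}$ with the values allowed by (C1), doubled. Its weight is $4(r+h)-n_{ia}-2n'_{ia}>0$. Here $n_{ia}$ and $n'_{ia}$ count the cells linked to $(i,a)$ in its column and in its row.

Tests of the second kind occur only if $r<h$. They are the only ones whose vector $v$ has a negative entry.

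The squares of the forms for one link add up to the following expressions, for the first three kinds respectively:
$$4p_{ia}^2+4p_{ja}^2+4(o_{ia}-o_{ja})^2,\qquad 8p_{ia}^2+8p_{ia'}^2,\qquad 8p_{ia}^2+8p_{ia'}^2-4(p_{ia}-p_{ia'})^2 .$$
Let $W=8(r+h)$. The weights of the fourth kind make the terms $p_{ia}^2$ cancel in
$$R(y):=W\|y\|^2-\sum_{\text{tests}}\omega\,\ell(y)^2=2W\|o\|^2-4\sum_{\text{kind 1}}(o_{ia}-o_{ja})^2+4\sum_{\text{kind 3}}(p_{ia}-p_{ia'})^2 .$$
The subtracted sum on the right is at most $8r\|o\|^2\le W\|o\|^2$. Hence $R\ge0$. Equality holds exactly if $o=0$ and all (C2) constraints within rows are satisfied. Therefore
$$\Phi(y):=R(y)+\sum_{\text{tests}}\omega\cdot\mathrm{dist}(\ell(y),Z)^2$$
is nonnegative, and it vanishes exactly if $o=0$ and $p$ satisfies (C1)–(C3).

### 3.3 From a Sum of Squares to an Orientation

For $Z=\{z_0<z_1<\cdots\}$ and real $\ell$, telescoping gives
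$$\ell^2-\mathrm{dist}(\ell,Z)^2=\max_{z\in Z}(2z\ell-z^2)=2z_0\ell-z_0^2+\sum_{l\ge1}(z_l-z_{l-1})\max\{2\ell-z_l-z_{l-1},\,0\}.$$
For each test and each $l\ge1$, create $\omega(z_l-z_{l-1})$ items. They get the vector $v$ of the test, the bin of $y'$ as $i_u$, the bin of $y''$ as $j_u$, and the offset $c_u=z_l+z_{l-1}$.

From now on we index $y$ by bins. Collecting the linear terms gives an integer vector $t$ and an integer $C$ with
$$\Phi(y)=W\|y\|^2-2\langle t,y\rangle+C-\sum_u\max\{2\langle v_u,y_{i_u}\rangle-c_u,\ 2\langle v_u,y_{j_u}\rangle\}.$$
Choosing one term from each maximum is the same as choosing an orientation $\sigma$. For fixed $\sigma$, the minimum over $y$ is attained at $(t+\xi)/W$, and it equals
$$C+\sum_{\sigma(u)=i_u}c_u-\|t+\xi\|^2/W.$$
The product $\langle t,\xi\rangle$ is a sum of contributions of single items. Set
$$b_u=2\langle t_{i_u}-t_{j_u},v_u\rangle-Wc_u,\qquad T=WC-\|t\|^2-2\sum_u\langle t_{j_u},v_u\rangle .$$
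Then $W\min_y\Phi(y)=T-\max_\sigma\mathrm{val}(\sigma)$. So some orientation reaches $T$ if and only if $\Phi$ has a zero, that is, if and only if $H$ is 3-colorable. The number of items and all numbers involved are polynomial in $r$, $h$ and $B$. ◀

## 4 The Proof of Theorem 1.3

Apply Theorem 2.1 with $r=\lfloor k/2\rfloor$ and $h=\max\{d-3,1\}$, so that $rh\ge kd/12$. Add an unused bin if $k$ is odd. Let $s$ be the size of the instance and put $\eta=1/(100s^3)$. We identify $\mathbb R^h$ with a coordinate subspace of $\mathbb R^d$.

As in [5], the moment curve lets every pair of centers compete for a point.

▶ **Lemma 4.1.** *In time $s^{O(1)}$ one can compute a positive integer $K=s^{O(1)}$, integer points $z_1,\dots,z_k$ and rational points $x_u$ in $\mathbb R^d$, all of norm $s^{O(1)}$, such that*

1. *the $z_i$ are distinct, and $\|x_u-z_i-Kv_u\|\le\eta K$ for all $u$ and $i$;*
2. *$\|x_u-z_{j_u}\|^2-\|x_u-z_{i_u}\|^2=\eta b_u$;*
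3. *for every other $i$, the value $\|x_u-z_i\|^2$ exceeds both of these squared distances by at least $1/2$.*

**Proof.** Let $\gamma(t)=(t,t^2,t^3)$, and let $S\ge0$ be an integer. For an item $u$, put $I=S+i_u$, $J=S+j_u$ and
$$P_u(t)=(t-I)^2(t-J)^2\big(t^2+2(I+J)t+3(I+J)^2-2IJ+1\big)+\eta b_u\frac{t-I}{J-I}.$$
The coefficients of $t^6,t^5,t^4$ in $P_u$ are $1,0,1$. On the other hand,
$$\|x-\gamma(t)\|^2=t^6+t^4-2x_3t^3+(1-2x_2)t^2-2x_1t+\|x\|^2 .$$
So there is a unique $x'_u\in\mathbb R^3$ for which $\|x'_u-\gamma(t)\|^2-P_u(t)$ is constant in $t$. We have $P_u(I)=0$ and $P_u(J)=\eta b_u$. For every other $i\in[k]$ we have $P_u(S+i)\ge1-\eta sk$. This gives statements 2 and 3 for the points $x'_u$ and $\gamma(S+i)$.

If $d\ge4$, take $S=0$, $z_i=(\gamma(i),0)$ and $x_u=(x'_u,Kv_u)$. The new coordinates add the same amount to all squared distances from $x_u$. Since $\|x'_u-\gamma(i)\|=O(k^5)$, statement 1 holds for a large $K=s^{O(1)}$.

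If $d=3$, then $h=1$ and every $v_u$ equals $1$. Take $z_i=\gamma(S+i)$ and $x_u=x'_u$, with $S\ge k$. The first coordinate of $x_u$ is
$$(I+J)\,IJ\,\big(3(I+J)^2-3IJ+1\big)+O(1)=18S^5+O(kS^4).$$
Its other coordinates, and those of $z_i$, are $O(S^4)$. Statement 1 thus holds with $K=18S^5$ for a large $S=s^{O(1)}$. ◀

The $k$-means instance consists of the points $x_u$ and of $M=K^2/\eta$ copies of each $z_i$. Consider an optimal partition that keeps copies together.

Every orientation gives a partition of cost at most $4sK^2$, because $\|x_u-z_i\|\le2K$. A part containing two different points $z_i$ and $z_j$ costs at least $M/2>4sK^2$. So each part contains exactly one $z_i$, and the partition is described by a map $\sigma$ from items to bins. The same two estimates show that $\Delta_k/\Delta_{k-1}\le8s\eta$.

Let $n_i=|\sigma^{-1}(i)|$. By (1), the cost of $\sigma$ is
$$\sum_u\|x_u-z_{\sigma(u)}\|^2-\sum_i\frac{\big\|\sum_{\sigma(u)=i}(x_u-z_i)\big\|^2}{M+n_i}.$$
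The second sum lies between $0$ and $4\eta s^2<1/2$. By statement 3, an optimal $\sigma$ is therefore an orientation. By statement 1, the second sum differs from $\eta\sum_i\|\xi_i\|^2$ by at most
$$\eta\,(5\eta s^2+4s^3/M)\le\eta/10.$$
Together with statement 2 this yields
$$\Big|\Delta_k-\sum_u\|x_u-z_{j_u}\|^2+\eta\max_\sigma\mathrm{val}(\sigma)\Big|\le\eta/10 .$$
Values of orientations are integers, so $\Delta_k$ determines the maximum value.

Rounding the coordinates to multiples of a sufficiently small $s^{-O(1)}$ changes every cost by less than $\eta/10$. Scaling then makes them integers. The number of points lies between $s$ and $s^{O(1)}$, and the theorem follows from (3). ◀

## 5 The Proof of Parts (a) and (c) of Theorem 1.2

### 5.1 Proof of Lemma 2.2

The matrix $P=(1-\kappa)\Pi+\kappa\mathbf 1\mathbf 1^T/\nu$ is symmetric, its rows sum to one, and its entries are at least $\kappa^2/\nu$. The eigenvalues of $I-P$ are $0$ and $\kappa$ on $\mathcal U$, and $1$ on $\mathcal U^\perp$.

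Choose an even integer $Z\ge20\nu^2/(\kappa^2\zeta)$ of this order. For $a\ne b$ put $N_{ab}=\lfloor ZP_{ab}/4\rfloor\ge1$, and let $N_a=\sum_{b\ne a}N_{ab}\le Z/4$. Take $\nu$ blocks of $Z$ vertices each.

- Join blocks $a$ and $b$ by an $N_{ab}$-regular bipartite graph.
- Inside block $a$, take the complement of an $N_a$-regular graph.

Circulant graphs will do in both places. The result is $(Z-1)$-regular.

The space of vectors that are constant on blocks is invariant under $\mathcal L$, and so is its orthogonal complement. On the complement, the edges inside the blocks alone give $\mathcal L\succeq (Z-2\max_aN_a)/(Z-1)\ge1/2$. In particular each block is connected, and hence so is the graph.

On block-constant vectors, $\mathcal L$ acts as $L_N/(Z-1)$, where $L_N$ is the combinatorial Laplacian of the weights $N_{ab}$. The difference $\frac Z4(I-P)-L_N$ is the Laplacian of a graph with weights in $[0,1)$. Thus
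$$0\preceq(I-P)-\tfrac4ZL_N\preceq\tfrac{4\nu}ZI .\tag{4}$$
So $L_N/(Z-1)$ has $k$ eigenvalues below $1/5$, and all its other eigenvalues are at least $1/5$. This proves statement 1. It also shows that the spectral embedding is constant on blocks.

Let $\Pi'$ project onto the bottom $k$ eigenvectors of $L_N$. By (4) and the Davis–Kahan theorem, $\|\Pi'-\Pi\|\le16\nu/Z\le\zeta/k$. Some optimal partition of $\mathcal X_V$ keeps the blocks together, so $\Delta_k(\mathcal X_V)=\min\mathrm{Cost}_{\Pi'}$. Statement 2 now follows from (2).

Finally, the conductance in statement 3 equals $\mathbf 1_A^TL_N\mathbf 1_A/((Z-1)|A|)$. By (4), this is at most $\mathbf 1_A^T(I-P)\mathbf 1_A/|A|\le\kappa+\mathrm{dist}(\mathbf 1_A,\mathcal U)^2/|A|$. ◀

### 5.2 Cores and Items

Fix an instance of Orientation of size $s\ge k$. Let $q=s^{C}$ for a sufficiently large integer constant $C$. The exponents hidden in $s^{O(1)}$ below do not depend on $C$.

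The index set $[\nu]$ consists of the items and of $k$ *cores* $C_1,\dots,C_k$. Core $C_c$ has $m_c$ elements, where $q^2\le m_c\le q^3$. Each index $a$ has a probability vector $\pi_a\in\mathbb R^k$. It equals $e_c$ for $a\in C_c$, and we specify it later for items. Put $\psi_c(a)=\pi_{a,c}$ and $\mathcal U=\mathrm{span}(\psi_1,\dots,\psi_k)$. Then $\mathbf 1\in\mathcal U$.

The Gram matrix of the vectors $\psi_c$ is $Q=Q_0+\sum_u\pi_u\pi_u^T$, where $Q_0=\mathrm{diag}(m_c)$ and the sum is over items. Hence
$$Q_0\preceq Q\preceq2Q_0\qquad\text{and}\qquad\|Q^{-1}-Q_0^{-1}\|\le s/q^4.\tag{5}$$
The projector onto $\mathcal U$ has entries $\Pi_{ab}=\pi_a^TQ^{-1}\pi_b\ge-s/q^4$. Since $\nu\le2sq^3$, Lemma 2.2 applies with $\kappa=2s^2/q$.

A map $\sigma$ from items to $[k]$ defines the parts $A_c=C_c\cup\sigma^{-1}(c)$. Put
$$n_c=|\sigma^{-1}(c)|,\qquad \chi_c=\mathbf 1_{A_c}-\psi_c,\qquad t_c=\sum_u\chi_c(u)\pi_u .$$
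The vector $\chi_c$ vanishes on the cores, and $\chi_c(u)=[\sigma(u)=c]-\pi_{u,c}$ on items. We have $\|\chi_c\|^2\le s$, $\|t_c\|\le s$ and $\sum_c\|\chi_c\|^2\le2s$. Since $\mathrm{dist}(\mathbf 1_{A_c},\mathcal U)^2=\|\chi_c\|^2-\|\Pi\chi_c\|^2$, formula (2) becomes
$$\mathrm{Cost}_\Pi(\sigma)=\sum_{c=1}^k\frac{\|\chi_c\|^2-t_c^TQ^{-1}t_c}{m_c+n_c}\ \le\ \frac{2s}{q^2}.\tag{6}$$

The function $\mathrm{Cost}_\Pi$ is the $k$-means cost of the points $Q^{-1/2}\pi_a$, so some optimal partition keeps every core together. By (5), a part that contains two cores $C_c$ and $C_{c'}$ costs at least
$$\frac{m_cm_{c'}}{m_c+m_{c'}}(e_c-e_{c'})^TQ^{-1}(e_c-e_{c'})\ge\frac12 .$$
Therefore the minimum of $\mathrm{Cost}_\Pi$ is attained by a map $\sigma$.

We now choose the $m_c$ and $\pi_u$, in two different ways, so that the following holds.

**(★)** *Every optimal map $\sigma$ is an orientation. There are a known $\theta\ge q^{-5}/64$ and a number $C_0$ such that $|\mathrm{Cost}_\Pi(\sigma)-C_0+\theta\,\mathrm{val}(\sigma)|\le\theta/20$ for all orientations $\sigma$.*

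Below, "const" denotes quantities that do not depend on $\sigma$.

### 5.3 Clusters of Two Sizes

Apply Theorem 2.1 with $r=h=\lfloor k/3\rfloor$, so that all $v_u$ are nonnegative. Add unused bins until there are $k-h$ bins. Each bin gets a core of size $M=q^3$. Each of the $h$ coordinates gets a core of size $m=q^2$.

Define
$$\varrho_u=\tfrac12\big(1-\tfrac18\|v_u\|_1\big),\qquad \bar\xi_i=\sum_{u:\,i\in\{i_u,j_u\}}\varrho_uv_u,\qquad b'_u=\frac{b_u+2\langle\bar\xi_{i_u}-\bar\xi_{j_u},v_u\rangle}{256}.$$
The vector $\pi_u$ has the entry $v_{u,a}/8$ at coordinate $a$. It has the entry $\varrho_u+b'_u/m$ at bin $i_u$, the entry $\varrho_u-b'_u/m$ at bin $j_u$, and zeros elsewhere. Note that $\varrho_u\ge3/8$ and $b'_u=O(s)$.

First we show that an optimal map sends no item to a coordinate. The term of a coordinate $a$ in (6) is $\|\chi_a\|^2/m+O(s^2/m^2)$. Moreover,
$$\|\chi_a\|^2\ge\sum_u\pi_{u,a}^2+\tfrac34n_a,$$
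with equality if $n_a=0$. The terms of the bins add up to a number in $[0,2s/M]$. Compared with any orientation, a map that uses a coordinate thus costs at least $\frac3{4m}-O(s^3/m^2+s/M)>0$ more.

Now let $\sigma$ send all items to bins. The terms of the coordinates in (6) are then constant. For a bin $i$, the entries of $t_i$ at the coordinates form the vector
$$\tfrac18\Big(\xi_i-\sum_u\pi_{u,i}v_u\Big)=\tfrac18(\xi_i-\bar\xi_i)+O(s^2/m).$$
By (5), the other entries of $t_i$ and the replacement of $Q$ by $Q_0$ change $t_i^TQ^{-1}t_i$ by only $O(s^2/M+s^3/m^2)$. Summing over the bins, we also have $\sum_i\|\chi_i\|^2=\text{const}-2\sum_u\pi_{u,\sigma(u)}$. Hence
$$M\cdot\mathrm{Cost}_\Pi(\sigma)=\text{const}-2\sum_u\pi_{u,\sigma(u)}-\frac1{64m}\sum_i\|\xi_i-\bar\xi_i\|^2\pm\frac{s^{O(1)}}{q^3}.\tag{7}$$

Sending an item to a bin other than $i_u$ or $j_u$ raises the second term by more than $1/2$. The later terms are at most $s^{O(1)}/q^2$ in absolute value. So an optimal map is an orientation. For an orientation,
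$$2\sum_u\pi_{u,\sigma(u)}=\text{const}+\frac4m\sum_{\sigma(u)=i_u}b'_u,$$
$$\sum_i\|\xi_i-\bar\xi_i\|^2=\text{const}+\sum_i\|\xi_i\|^2-2\sum_{\sigma(u)=i_u}\langle\bar\xi_{i_u}-\bar\xi_{j_u},v_u\rangle .$$
By the choice of $b'_u$, the right side of (7) equals $\text{const}-(\mathrm{val}(\sigma)\pm s^{O(1)}/q)/(64m)$. This proves (★) with $\theta=1/(64q^5)$.

### 5.4 Clusters of Equal Size

Apply Theorem 2.1 with $r=\lfloor k/2\rfloor$ and $h=1$, and add an unused bin if $k$ is odd. Now $v_u=1$ and $\xi_i=n_i$. All cores have size $M=q^2$. With $b'_u=(1-1/k)b_u/4$, set
$$\pi_u=\Big(1-\frac2q\Big)\frac{\mathbf 1}k+\frac{e_{i_u}+e_{j_u}}q+\frac{b'_u}M(e_{i_u}-e_{j_u}).$$
Expanding (6) in powers of $1/M$ gives
$$\mathrm{Cost}_\Pi(\sigma)=\frac1M\sum_i\|\chi_i\|^2-\frac1{M^2}\sum_i\big(n_i\|\chi_i\|^2+\|t_i\|^2\big)\pm\frac{s^{O(1)}}{M^3}.$$

In the second sum we may replace every $\pi_u$ by $\mathbf 1/k$, at an error of $s^{O(1)}/q$. Let $s_0$ be the number of items. After the replacement,
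$$\|\chi_i\|^2=(1-2/k)n_i+s_0/k^2\qquad\text{and}\qquad\|t_i\|^2=(n_i-s_0/k)^2/k .$$
Since $\sum_in_i=s_0$, the second sum becomes $(1-1/k)\sum_in_i^2$. Therefore
$$M^2\cdot\mathrm{Cost}_\Pi(\sigma)=\text{const}-2M\sum_u\pi_{u,\sigma(u)}-\Big(1-\frac1k\Big)\sum_in_i^2\pm\frac{s^{O(1)}}q .$$

Sending an item to a bin other than $i_u$ or $j_u$ raises the second term by at least $q$. So an optimal map is an orientation. For an orientation, the second term equals $\text{const}-4\sum_{\sigma(u)=i_u}b'_u$. This proves (★) with $\theta=(1-1/k)/q^4$.

### 5.5 Completing the Proof

In both constructions, apply Lemma 2.2 with $\zeta=\theta/20$. The graph has $n=q^{O(1)}$ vertices.

By statement 3 of the lemma, the parts of any orientation have conductance at most $\kappa+s/q^2\le3s^2/q$. Hence
$$\Upsilon\ge\frac q{15s^2}\ge\sqrt q\ge n^{c}$$
for an absolute constant $c>0$. In Subsection 5.4 these parts have volumes within a factor two of each other, so the same bound holds for $\Upsilon_2$. Increasing $C$ makes $\sqrt q$ exceed any prescribed polynomial in $k$.

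Evaluating one orientation determines $C_0$ up to $\theta/20$. By (★), an estimate of $\Delta_k(\mathcal X_V)$ with error $\theta/4$ then determines the integer $\max_\sigma\mathrm{val}(\sigma)$.

We have $\Delta_k(\mathcal X_V)\le1$. A $(1+\Upsilon^{-11})$-approximate partition therefore exceeds the optimum by at most $q^{-11/2}\le\theta/8$. Its cost can be computed up to $\theta/8$ in polynomial time. So such a partition decides the instance of Orientation.

Parts (a) and (c) now follow from (3), with $rh=\Theta(k^2)$ and $rh=\Theta(k)$ respectively. For NP-hardness, use Subsection 5.4 with $k=2N$. The whole reduction then takes polynomial time. ◀

## 6 An Exact Algorithm for Balanced Clusters

Let $(P_1,\dots,P_k)$ attain $\Upsilon_\beta$. Put $\mu_0=\min_i\mu(P_i)$ and $\varepsilon=10^{-4}\beta^{-2}$. We rescale the instance without changing any cost: vertex $u$ gets weight $w_u=\deg(u)/\mu_0$ and position $x_u=\sqrt{\mu_0}\,F(u)$. Thus $1\le w(P_i)\le\beta$.

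Let $z_i=e_i/\sqrt{w(P_i)}$. These points have norms in $[\beta^{-1/2},1]$ and pairwise distances in $[\sqrt{2/\beta},\sqrt2]$.

### 6.1 The Embedding Lies Near a Simplex

The first statement of the next lemma is a form of the structure theorem of [11, 14, 18]. The second is a bound for every single vertex. It uses the heat kernel, which [18] employs for a different purpose.

▶ **Lemma 6.1.** *If $\Upsilon_\beta\ge C_\beta(k+\log n)$ for a large enough $C_\beta$, then after an orthogonal change of coordinates*

1. *$\sum_i\sum_{u\in P_i}w_u\|x_u-z_i\|^2\le\varepsilon^4$, and*
2. *every $x_u$ is within distance $\varepsilon$ of $\mathrm{conv}(z_1,\dots,z_k)$.*

**Proof.** Let $Y$ have the columns $f_1,\dots,f_k$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. Let $X$ have the columns $g_i=D^{1/2}\mathbf 1_{P_i}/\sqrt{\mu(P_i)}$.

Since $g_i^T\mathcal Lg_i=\phi(P_i)$, we have $\|(I-YY^T)g_i\|^2\le1/\Upsilon_\beta$. So the singular values $\sigma_i\le1$ of $B=X^TY$ satisfy $\sum_i(1-\sigma_i)\le\sum_i(1-\sigma_i^2)\le k/\Upsilon_\beta$. The orthogonal polar factor $O$ of $B$ therefore satisfies
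$$\|B-O\|\le k/\Upsilon_\beta\qquad\text{and}\qquad\|YO^T-X\|_F^2\le2k/\Upsilon_\beta .$$
Replace $x_u$ by $Ox_u$. The second inequality is then statement 1.

Let $t=\ln(4n/\varepsilon)/\lambda_{k+1}$. The matrix $D^{-1/2}e^{-t\mathcal L}D^{1/2}$ is stochastic. Hence row $u$ of $\sqrt{\mu_0}\,D^{-1/2}e^{-t\mathcal L}X$ is a point $y_u\in\mathrm{conv}(z_1,\dots,z_k)$.

The matrices $e^{-t\mathcal L}X$ and $Ye^{-t\Lambda}B^T$ differ by at most $e^{-t\lambda_{k+1}}$ in operator norm, and $\sqrt{\mu_0}\le n$. Thus
$$\|y_u-Be^{-t\Lambda}O^Tx_u\|\le\varepsilon/4.$$
The easy direction of the higher-order Cheeger inequality [13] gives $\lambda_k\le2\lambda_{k+1}/\Upsilon_\beta$. Consequently
$$\|Be^{-t\Lambda}O^T-I\|\le k/\Upsilon_\beta+t\lambda_k\le\varepsilon/4 .$$
It follows that $\|y_u-x_u\|\le\frac\varepsilon4(1+\|x_u\|)$. As $\|y_u\|\le1$, we obtain $\|x_u\|\le2$ and then $\|y_u-x_u\|\le\varepsilon$. ◀

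Fix an optimal partition $(A_1,\dots,A_k)$ of the weighted points, with centroids $c_1,\dots,c_k$. Its cost is at most $\varepsilon^4$. Using $\|z_i-c\|^2\le2\|z_i-x_u\|^2+2\|x_u-c\|^2$ and averaging over $u\in P_i$, we see that $z_i$ is within $2\varepsilon^2$ of some centroid. We renumber the parts so that $\|c_i-z_i\|\le\varepsilon$.

A vertex $u\in P_i$ with $\|x_u-z_i\|\le\varepsilon$ lies in $A_i$. All other vertices together weigh at most $\varepsilon^2$. Hence $1/2\le w(A_i)\le2\beta$, and every $c_i$ is within $2\varepsilon$ of some point $x_u$.

### 6.2 The Margin of an Optimal Partition

Call a centroid *$\gamma$-close* to $u$ if its squared distance from $x_u$ exceeds the smallest one by at most $\gamma$. Let $U_i(\gamma)$ be the set of vertices to which $c_i$ and at least one other centroid are $\gamma$-close.

▶ **Lemma 6.2** (Margin). *For $0\le\gamma\le72\varepsilon$ and every $i$, it holds that $w(U_i(\gamma))\le150\beta^3\gamma$.*

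**Proof.** Let $u\in U_i(\gamma)$. There is an index $j\ne i$ with $\|x_u-c_j\|\le\|x_u-c_i\|+\sqrt\gamma$. Let $y=\sum_l\pi_lz_l$ be a convex combination within $\varepsilon$ of $x_u$. Then
$$\sqrt{2/\beta}\le\|z_i-z_j\|\le2\|y-z_i\|+\sqrt\gamma+6\varepsilon\le2\sqrt2\,(1-\pi_i)+\sqrt\gamma+6\varepsilon .$$
So $1-\pi_i\ge1/(4\sqrt\beta)$, and therefore
$$\langle c_i-x_u,e_i\rangle\ge(1-\pi_i)\|z_i\|-2\varepsilon\ge\frac1{5\beta}.$$
For every $S\subseteq U_i(\gamma)$ this gives
$$\Big\|\sum_{u\in S}w_u(x_u-c_i)\Big\|\ge\frac{w(S)}{5\beta}.\tag{8}$$

First take $S=U_i(\gamma)\cap A_i$. By (8), $S\ne A_i$. Move each vertex of $S$ to another $\gamma$-close centroid. With the centers held fixed, the cost rises by at most $\gamma w(S)$. By (1) and (8), recomputing the centroid of $A_i\setminus S$ then saves at least $w(S)^2/(50\beta^3)$. Optimality gives $w(S)\le50\beta^3\gamma$.

Next take $S=U_i(\gamma)\setminus A_i$, and move $S$ into $A_i$. The cost again rises by at most $\gamma w(S)$. Recomputing the centroid saves at least
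$$\frac{w(S)^2}{25\beta^2\,(2\beta+w(S))}.$$
Since $25\beta^2\gamma\le1/2$, optimality gives $w(S)\le100\beta^3\gamma$. ◀

### 6.3 Proof of Part (b) of Theorem 1.2

The algorithm enumerates the value $\mu_0$, the volumes $\mu(A_i)$, and one starting point $\hat c_i\in\{x_u\}$ for each $i$. There are at most $n^{3k+2}$ choices. For one of them the volumes are correct and $\|\hat c_i-c_i\|\le2\varepsilon$ for all $i$.

For each choice, the algorithm starts with $\delta=2\varepsilon$ and repeats the round below. Estimating centroids from small samples and guessing memberships are ideas from [10, 12]. Here they are applied only to the undecided vertices.

1. Let $J(u)=\{i:\|x_u-\hat c_i\|^2\le\min_j\|x_u-\hat c_j\|^2+18\delta\}$. Put $Q_i=\{u:J(u)=\{i\}\}$ and $R_i=\{u:i\in J(u),\ |J(u)|\ge2\}$.
2. For each $i$ with $R_i\ne\emptyset$, draw $T=\lceil4\cdot10^9\beta^6\rceil$ independent vertices from $R_i$, with probability proportional to weight. Mark each sample independently with probability $1/2$.
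3. Halve $\delta$, and for each $i$ set
$$\hat c_i=\frac1{w(A_i)}\Big(\sum_{u\in Q_i}w_ux_u+\frac{w(R_i)}T\sum_{\text{marked samples }u}x_u\Big).$$

None of these steps depends on the choice of coordinates in Lemma 6.1.

Suppose that $\|\hat c_i-c_i\|\le\delta$ for all $i$ at the start of a round. The points and centroids have norm at most two. So replacing $c_i$ by $\hat c_i$ changes a squared distance by at most $9\delta$. Hence
$$Q_i\subseteq A_i\subseteq Q_i\cup R_i\qquad\text{and}\qquad R_i\subseteq U_i(36\delta).$$
By Lemma 6.2, $w(R_i)\le5400\beta^3\delta$.

With probability at least $2^{-T}$, the marked samples for $i$ are exactly those that lie in $A_i$. This event is independent of the samples. Conditioned on it, the new $\hat c_i$ has expectation $c_i$ and mean squared error at most $16\,w(R_i)^2/T\le\delta^2/8$. By Markov's inequality, its error is then at most $\delta/2$ with probability at least $1/2$. The random choices for different $i$ are independent. So the round preserves the invariant with probability at least $2^{-k(T+1)}$.

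After $\lceil\log_2(2\beta n^2)\rceil$ successful rounds, step 1 gives $w(R_i)<n^{-2}\le\min_uw_u$. All $R_i$ are then empty, and $Q_i=A_i$ for every $i$. A run with the correct initial choice thus finds the optimal partition with probability at least $n^{-C'_\beta k}$, for a constant $C'_\beta$.

The algorithm performs $n^{C'_\beta k+1}$ runs for each initial choice and returns the cheapest partition found. It fails with probability at most $e^{-n}$. ◀

The analysis uses only the two statements of Lemma 6.1. It therefore also applies to an embedding rounded to $O(\log n)$ bits. In that case the algorithm finds the optimum of the rounded instance, with polynomial bit complexity per operation.

## References

[1] D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75(2):245–248, 2009.

[2] E. Aman, Karthik C. S., and S. Punna. On connections between k-coloring and Euclidean k-means. arXiv:2405.13877, 2024.

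[3] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *FOCS*, 2010.

[4] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean k-means. In *SoCG*, 2015.

[5] V. Cohen-Addad, A. de Mesmay, E. Rotenberg, and A. Roytman. The bane of low-dimensionality clustering. In *SODA*, 2018.

[6] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. 2026.

[7] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. 2025.

[8] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

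[10] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[11] P. Kolev and K. Mehlhorn. A note on spectral clustering. In *ESA*, 2016. Full version: arXiv:1509.09188.

[12] A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *Journal of the ACM*, 57(2), 2010.

[13] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

[14] P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. In *ICML*, 2022.

[15] M. Mahajan, P. Nimbhorkar, and K. Varadarajan. The planar k-means problem is NP-hard. *Theoretical Computer Science*, 442:13–21, 2012.

[16] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[17] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *Journal of the ACM*, 59(6), 2012.

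[18] R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: Spectral clustering works! In *COLT*, 2015.
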